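# The Exact Power Envelope of Graph-Based Change-Point Tests in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph-based test replaces a window of $n$ observations in $\mathbb R^d$ by a graph with $m$ edges, built without the time stamps, and then compares this graph with the time order. We determine the largest asymptotic power that any graph, combined with any statistic, can have against a Gaussian mean change at the centre of the window. The answer is a normal power curve with an explicit constant depending on $\lim d/n\in[0,\infty]$. It holds for every $m\ge n-1$ with $m\log(en^2/m)=o(n\min(n,d))$. When $d/n\to\infty$, the envelope is attained by counting edges in the graph of largest centred inner products. When $d=O(n)$, edge counting is suboptimal on every graph without a dominant eigenvalue: its best efficiency is exactly $1/2$ at $d=n$ and vanishes when $d=o(n)$. We construct graphs that attain the envelope in this range as well.

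## 1 Introduction

Change-point detection began with the monitoring of a single production measurement [19]. In current applications one observation may have more coordinates than the scanning window has observations. The basic statistical task is to decide whether the two halves of a window $Y_1,\dots,Y_n\in\mathbb R^d$ have the same distribution.

Graph-based methods do this by joining similar observations. Friedman and Rafsky [11] count the edges of the minimum spanning tree (MST) that connect the two samples. Rosenbaum [22] uses a matching, Chen and Zhang [9] scan the count over time, and Chen and Friedman [8] combine several counts. Papagiannouli, Sun and Spokoiny [20] compare total squared edge lengths, using the complete graph, the MST or the nearest neighbour graph (NNG). In their experiments the two sparse graphs miss small changes that the complete graph detects, and they suggest that fewer edges carry less information. Zhu and Chen [30] also observe gains from denser graphs. This raises the question of how much of the loss is forced by the number of edges, and how much comes from the choice of graph and statistic.

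Existing power theory treats specified statistics. Bhattacharya [5, 6] obtains efficiencies and detection thresholds in fixed dimension. Chen [7] finds the local power of a nearest neighbour test for $d\asymp\log n$. Ghoshal et al. [12] analyse Hamiltonian paths, and Wu et al. [29] treat dense similarity graphs. Here we optimize over the graph and the statistic together. The main results are as follows.

1. **Exact envelope.** We find the limiting minimax power of all tests based on a graph with $m$ edges, for every limit of $d/n$.
2. **Optimal graph.** Inner-product graphs are the best graphs for edge counting. For $d\gg n$, no other statistic on any other graph improves on them.
3. **Limits of edge counting.** For $d=O(n)$ we compute the loss of the best edge count exactly, and we remove it with a different graph and statistic.

The problem is related to testing under communication constraints [1]. Sahasranand and Tyagi [23] study correlation testing with unlimited samples, and Szabó et al. [25] obtain rates when the sample is split among machines. In our setting the sample size is a binding constraint, and the message is a graph that may not depend on the order of the data. For $d=o(n)$ our constant equals the low-rate slope in the quantization of matrix products found by Ordentlich and Polyanskiy [18]. For general $d/n$ it comes from the rank-one spherical integral of Guionnet and Maïda [14]. Other borrowed tools are credited where they are used.

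Section 2 defines the tests, Section 3 states the results, and the Appendix contains the proofs.

## 2 Method: tests on a graph with $m$ edges

### 2.1 Notation

Let $n$ be even, and let $s^*\in\{\pm1\}^n$ equal $-1$ on the first half of the window and $+1$ on the second. The rows of $Y\in\mathbb R^{n\times d}$ are independent, with
$$Y_i\sim\mathcal N(\mu+s_i^*\delta/2,\ I_d).$$
We test $\delta=0$ against $\|\delta\|=\rho$, with $\mu$ unknown. We write $P_0,E_0$ for the case $\mu=\delta=0$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The Gram matrix is $W=YY^T$. Its centred version is $\bar W=HWH$, where $H=I-\mathbf 1\mathbf 1^T/n$. A sign vector is *balanced* if its entries sum to zero.

**Definition 2.1.** An *$m$-edge rule* is a measurable map $G(Y,\omega)$ to simple graphs on $\{1,\dots,n\}$ with at most $m$ edges, where $\omega$ is an independent random seed. It must be *equivariant*: for each $\omega$, permuting distinct observations permutes the vertices in the same way. A *graph-based test* is any function $\phi(G,\omega)\in[0,1]$.

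This covers spanning trees, nearest neighbour graphs, matchings and paths, under any dissimilarity learned from the pooled window. Any algorithm becomes equivariant if the points are first sorted lexicographically. The *power envelope* at level $\alpha\in(0,1)$ is
$$\Pi(n,d,m,\rho)=\sup_{G,\phi}\ \inf_{\mu,\ \|\delta\|=\rho}E_{\mu,\delta}\,\phi ,$$
where the supremum runs over all $m$-edge rules and all graph-based tests of level $\alpha$.

### 2.2 Statistics and threshold for detection

Let $V=V(G,\omega)$ be a symmetric matrix with zero diagonal and $\|V\|_F=1$, equivariant in $G$. The *quadratic test* rejects when
$$T=s^{*T}Vs^*/\sqrt2>c_\alpha(V).$$
Here $c_\alpha(V)$ is the upper $\alpha$-quantile of $s^TVs/\sqrt2$ for a uniformly random balanced $s$. As a permutation test, it has level $\alpha$ for i.i.d. observations from any continuous distribution.

The *edge-count test* takes $V$ to be the adjacency matrix divided by $\sqrt{2|G|}$. Then $T=(|G|-2R_G)/\sqrt{|G|}$, where $R_G$ is the number of edges between the two halves.

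The *inner-product graph* consists of the $m$ pairs with the largest $\bar W_{ij}=\langle Y_i-\bar Y,Y_j-\bar Y\rangle$. The *inner-product tree* is the spanning tree of maximal weight for the same quantities. Centred inner products were proposed as a remedy for hubs in [24].

## 3 Theoretical validation

Put $B=m\log(en^2/m)$. There are at most $e^B$ graphs with at most $m$ edges.

**Condition 3.1.** We have $n\to\infty$, $d/n\to\gamma\in[0,\infty]$, $n-1\le m\le\binom n2$, and $B=o(n\min(n,d))$.

For trees the last requirement says only that $d/\log n\to\infty$. For $\gamma>0$ it says only that $m=o(n^2)$.

For $\gamma<\infty$ define
$$\kappa(\gamma)=\sup_{0<q<1}\ \frac{2\big(\sqrt\gamma+q(1+\sqrt\gamma)\big)^2}{\sqrt\gamma-\gamma\log(1+1/\sqrt\gamma)-\log(1-q)},$$
where $\gamma\log(1+1/\sqrt\gamma)=0$ at $\gamma=0$. Set $K=\kappa(\gamma)n$ if $\gamma<\infty$, and $K=4d$ if $\gamma=\infty$.

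### 3.1 Power of the best graph-based test

**Theorem 3.2 (Power envelope).** *Assume Condition 3.1, and let*
$$\frac{\rho^4KB}{32\,d^2}\to\Delta^2,\qquad 0\le\Delta<\infty. \tag{3.1}$$
*Then*
$$\Pi(n,d,m,\rho)\to\Phi(\Delta-z_\alpha).$$
*The limit is attained by quadratic tests. For $m=n-1$ it is attained with a spanning tree.*

The proof is in Sections A.4, A.6 and A.7.

With all the data available, the benchmark power is $\Phi(\Delta_0-z_\alpha)$ with $\Delta_0^2=n^2\rho^4/(32d)$ [2]. The best graph therefore retains the fraction $KB/(n^2d)$ of the squared signal-to-noise ratio. Its power reaches $1-\beta>\alpha$ at the radius
$$\rho^2\sim(z_\alpha+z_\beta)\,d\sqrt{32/(KB)} .$$
For trees with $d\gg n$, this equals $(z_\alpha+z_\beta)\sqrt{8d/(n\log n)}$.

### 3.2 Power of edge counts

Call a rule *regular* if its normalized adjacency matrix satisfies $\|V\|\to0$ in $P_0$-probability. This follows from Condition C.1 of [30], which is used there to prove asymptotic normality. Put $\mathcal E=\lim 4d/K$.

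**Theorem 3.3 (Best edge count).** *Assume Condition 3.1 and (3.1).*

*(a) For every regular $m$-edge rule, the minimal power of the edge-count test is at most $\Phi(\sqrt{\mathcal E}\,\Delta-z_\alpha)+o(1)$.*

*(b) The inner-product graph is regular and has this limiting power at every alternative with $\|\delta\|=\rho$. For $m=n-1$ the same holds for the inner-product tree.*

The proof is in Section A.6.

Since $\kappa(\gamma)>4\gamma$, edge counting on a regular graph can attain the envelope at $\Delta>0$ if and only if $d/n\to\infty$. The table gives some values. Those at $\gamma=1$ are exact, with maximizer $q=1/2$.

| $\gamma$ | 0 | 1/4 | 1 | 4 | $\infty$ |
|---|---|---|---|---|---|
| $\kappa(\gamma)$ | 0.815 | 3.43 | 8 | 23.0 | |
| $\mathcal E$ | 0 | 0.29 | 1/2 | 0.69 | 1 |

### 3.3 Extension to sparse spanning ratios

The spanning ratios of [20] also use edge lengths and the graphs of the two halves. The upper bound still applies to them, at a logarithmic cost.

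**Corollary 3.4.** *Let $d/\log^2n\to\infty$. Consider any level-$\alpha$ test computed from the MSTs of the window and of its two halves, the order of their edges by length, and the lengths recorded with $O(\log n)$ bits each. Its minimal power is at most $\alpha+o(1)$ whenever*
$$\rho^2=o\Big(\frac{\sqrt d}{n}\cdot\frac{\sqrt{\min(n,d)}}{\log n}\Big).$$

The proof is in Section A.8. The NNG is determined by the MST and its edge order, so the corollary covers both sparse versions of the spanning ratio. Neither reaches the full-data rate $\sqrt d/n$.

## Conclusion

The best power of a sparse graph is set by how much of the Gram matrix its edges can describe. For $d\gg n$, the best description lists the largest entries, and counting edges extracts all of its information. For $d=O(n)$, a low-rank description is strictly better. Our results concern isotropic Gaussian observations and a symmetric window. Unequal splits and budgets $B\asymp n\min(n,d)$ are not covered.

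## Appendix A: Proof of theorems

We use the following standard facts. Here $X$ is an $n\times d$ matrix, $W=XX^T$, and $P_0$ is the standard Gaussian law.

**(F1) Wishart spectra [3, 28].** With probability tending to one, $\|W-dI\|\le C_0\sqrt{n(n+d)}$. Suppose $\gamma<\infty$. The spectral distribution of $W/n$ tends in probability to the Marchenko–Pastur law $\nu$ of mean $\gamma$, which is $\delta_0$ if $\gamma=0$. For $k=o(\min(n,d))$, the $k$ largest eigenvalues tend to $\lambda_+=(1+\sqrt\gamma)^2$.

For $0<g<g_c=1/(1+\sqrt\gamma)$ put
$$a_g=\frac{\gamma g}{1-g},\qquad \lambda_g=\frac1g+\gamma+a_g,\qquad J_g=a_g+\gamma\log(1-g).$$
Then $\lambda_g$ decreases to $\lambda_+$ as $g\uparrow g_c$, and
$$\int\frac{d\nu(y)}{\lambda_g-y}=g,\qquad\int\log\big(g(\lambda_g-y)\big)\,d\nu(y)=J_g. \tag{A.1}$$
The second identity follows from the first by differentiating in $g$.

**(F2) Transport [26].** Every law $Q$ has a coupling with $P_0$ such that $E\|X-\tilde X\|_F^2\le2\,\mathrm{KL}(Q\|P_0)$.

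**(F3) Concentration [15].** An $L$-Lipschitz function of $X\sim P_0$ is sub-Gaussian about its mean, with variance proxy $L^2$. If $h$ has density $e^{-\Psi}$ with $\nabla^2\Psi\succeq I/c$, then $\mathrm{Var}f(h)\le c\,E\|\nabla f(h)\|^2$.

### A.1 Reduction to random labels

Put $\theta=\rho^2/(4d)$, so that $\theta^2KB\to2\Delta^2$. Since $K\asymp n+d$ and $B\gg n$,
$$\theta^2(n+d)B=O(1),\qquad\eta:=\theta\sqrt{n(n+d)}\to0 .$$
Sections A.1–A.4 use only that $n\ll B\ll n\min(n,d)$ and that the rule takes at most $e^B$ values. They therefore also apply to graphs with marked edges.

Fix $t_n\to0$ with $t_n\ge\eta+1/n$. Call a symmetric matrix *small* if its operator norm is $O(t_n)$.

Split $\{1,\dots,n\}$ into blocks of even sizes between $b$ and $2b$. Let $b\to\infty$ so slowly that $C_b\sqrt{t_n}\to0$ for each constant $C_b$ below. Under $\mathbb E_s$, the vector $s$ is uniform among sign vectors that are balanced on every block. For symmetric $A$ define
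$$\psi(A)=\log\mathbb E_s\,e^{s^TAs/2},\qquad L_A(s)=e^{s^TAs/2-\psi(A)},$$
$$\Gamma(A,A')=\log\mathbb E_s[L_AL_{A'}]=\psi(A+A')-\psi(A)-\psi(A').$$

To a data matrix $X$ we attach $G=G(X,\omega)$ and
$$A=\frac{\theta}{1+n\theta}(W-dI).$$
Let $\mathcal K$ be the set of $X$ with $\|W-dI\|\le C_0\sqrt{n(n+d)}$. If $\gamma<\infty$, require also that $\|W\|/n\le\lambda_++\varepsilon_n$ and that the spectral distribution of $W/n$ be within Lévy distance $\varepsilon_n$ of $\nu$. Here $\varepsilon_n\to0$ slowly enough that $P_0(\mathcal K)\to1$. For $X,\tilde X\in\mathcal K$, the matrices $A,\tilde A$ are small and
$$\|A-\tilde A\|_F\le C\theta\sqrt{n+d}\,\|X-\tilde X\|_F. \tag{A.2}$$

Let $\bar E$ denote expectation when $\mu=0$ and $\delta$ is uniform on the sphere of radius $\rho$. For a test $\phi$, let $\phi_{G,\omega}(s)$ be the average of $\phi(\sigma G,\omega)$ over the permutations $\sigma$ that carry $s$ to $s^*$.

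**Lemma A.1.** *Uniformly over rules and tests,*
$$E_0\phi=E_0\mathbb E_s\,\phi_{G,\omega},\qquad\bar E\phi=E_0\mathbb E_s[L_A\,\phi_{G,\omega}]+o(1).$$

*Proof.* We first replace the spherical prior by $\delta\sim\mathcal N(0,4\theta I)$. Under both priors, $Y^Ts^*/\sqrt n$ is rotation invariant and the rest of $Y$ is independent noise. The squared norm of this vector is distributed as $(\mathcal N(0,1)+\sqrt a)^2+\chi^2_{d-1}$, where $a=n\theta d$ or $a=n\theta\chi_d^2$ respectively. Since $n\theta\to0$, the two first terms differ by $o_P(\sqrt d)$. The $\chi^2_{d-1}$ density is unimodal with maximum $O(d^{-1/2})$. So the two laws of $Y$ are $o(1)$ apart in total variation.

Now draw $s$, draw a uniform $\sigma$ carrying $s$ to $s^*$, and put $X_i=Y_{\sigma(i)}$. Given $s$, the matrix $X$ is independent of $\sigma$, and its columns are i.i.d. $\mathcal N(0,I+\theta ss^T)$. By equivariance, the rejection probability given $(X,s,\omega)$ is $\phi_{G,\omega}(s)$. The posterior density of $s$ is $L_A$. Taking $\theta=0$ gives the first identity.

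For the second, it remains to compare the marginal law of $X$ with $P_0$. Its likelihood ratio has second moment
$$\mathbb E_{s,s'}\big(1-\theta^2\langle s,s'\rangle^2\big)^{-d/2}\le\mathbb E_{s,s'}e^{d\theta^2\langle s,s'\rangle^2}\le(1-4bnd\theta^2)^{-1/2}\le1+C_b\eta^2 .$$
We used that $\langle s,s'\rangle$ is sub-Gaussian with variance proxy $2bn$, by Hoeffding's lemma. ∎

### A.2 The posterior of the labels

Define the bilinear form $[U,V]=\nabla^2\psi(0)(U,V)=\frac14\mathrm{Cov}_s(s^TUs,s^TVs)$. Let $U^\circ$ be $U$ with its diagonal blocks set to zero. Let $P$ be the projection that centres each block.

**Lemma A.2.** *For symmetric $U$,*
$$\tfrac12\|PU^\circ P\|_F^2\le[U,U]\le\big(\tfrac12+O(1/b)\big)\|U\|_F^2. \tag{A.3}$$
*Uniformly over small $A$ and symmetric $U,V$,*
$$\nabla^2\psi(A)(U,V)=[U,V]+o(\|U\|_F\|V\|_F). \tag{A.4}$$

*Proof.* Write $f=s^TUs=\sum_\beta q_\beta+s^TU^\circ s$, where $q_\beta$ involves only block $\beta$. With $\Sigma_\beta=\mathrm{Cov}(s_\beta)$,
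$$\mathrm{Var}_sf=\sum_\beta\mathrm{Var}\,q_\beta+2\sum_{\beta\ne\beta'}\mathrm{tr}(U_{\beta\beta'}\Sigma_{\beta'}U_{\beta'\beta}\Sigma_\beta). \tag{A.5}$$
On a block of size $p$, the matrix $\Sigma_\beta$ is $p/(p-1)$ times the centring projection. Projecting $U_{\beta\beta}$ orthogonally onto the matrices with zero diagonal and zero row sums changes $q_\beta$ only by a constant. Products of two and of four distinct signs have means $-1/(p-1)$ and $3/((p-1)(p-3))$. Expanding the square gives
$$\mathrm{Var}\,q_\beta\le2\Big(1+\frac2{p-1}+\frac3{(p-1)(p-3)}\Big)\|U_{\beta\beta}\|_F^2 .$$
This proves (A.3).

For (A.4) we use the Gaussian decomposition of [4]. Let $\|A\|\le t\le1/(12b)$, and let $s$ have density $L_A$. This density is unchanged if $A$ is replaced by $M=A+2tI$. Put $h=Ms+M^{1/2}\xi$, with $\xi$ standard Gaussian. The joint density of $(s,h)$ is proportional to $\exp(-h^TM^{-1}h/2+\langle h,s\rangle)$. Hence, given $h$, the blocks are independent and tilted by $e^{\langle h_\beta,s_\beta\rangle}$.

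The law of $h$ is symmetric. Its negative log-density has Hessian at least $(1/(3t)-2b)I\succeq I/(6t)$. The map $\bar s(h)=E[s\mid h]$ is odd and $2b$-Lipschitz. So (F3) gives
$$E\|h_\beta\|^2\le C_bt,\qquad E\|U^\circ\bar s\|^2\le C_bt\|U\|_F^2 .$$

Split $f=f_1+f_2+f_3$, where
$$f_2=2(s-\bar s)^TU^\circ\bar s,\qquad f_3=E[f\mid h]=\sum_\beta E[q_\beta\mid h]+\bar s^TU^\circ\bar s .$$
Then $Ef_2^2\le C_bt\|U\|_F^2$, and $\mathrm{Var}f_3\le6tE\|\nabla f_3\|^2\le C_bt\|U\|_F^2$.

The term $f_1$ is centred. The conditional moment $E[f_1^2\mid h]$ is the right side of (A.5) computed for the tilted blocks. Its $(\beta,\beta')$ term differs from the untilted one by at most $C_b\|U_{\beta\beta'}\|_F^2(\|h_\beta\|+\|h_{\beta'}\|)$, and the same holds for $\beta=\beta'$. Altogether,
$$|\mathrm{Var}f-\mathrm{Var}_sf|\le C_b\sqrt t\,\|U\|_F^2 .$$
Polarization gives (A.4). ∎

Integrating (A.4) twice gives, for small matrices,
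$$\psi(U)=\tfrac12\mathbb E_s\,s^TUs+\tfrac12[U,U]+o(\|U\|_F^2), \tag{A.6}$$
and, with $D=A-\tilde A$ and $D'=A'-\tilde A'$,
$$\Gamma(A,A')-\Gamma(\tilde A,A')-\Gamma(A,\tilde A')+\Gamma(\tilde A,\tilde A')=[D,D']+o(\|D\|_F\|D'\|_F). \tag{A.7}$$
Note that $\Gamma$ vanishes if one of its arguments is zero.

**Lemma A.3.** *Uniformly over small deterministic $A'$,*
$$E_0\big[(e^{3|\Gamma(A,A')|}-1)\mathbf 1_{\mathcal K}\big]\to0 .$$

*Proof.* Use (A.7) with $\tilde A'=0$, together with (A.2) and $\|A'\|_F=O(\sqrt n\,t_n)$. They show that $X\mapsto\Gamma(A,A')$ is $o(1)$-Lipschitz on $\mathcal K$. Extend it to all $X$ with the same Lipschitz constant. By (F3), the assertion holds with $\Gamma-c$ in place of $\Gamma$, for some number $c$.

Permutations within blocks preserve $P_0$ and $\mathcal K$, and they act transitively on the values of $s$. So $E_0[L_A(s)\mid\mathcal K]$ does not depend on $s$, and hence equals 1. It follows that $E_0[e^{\Gamma(A,A')}\mid\mathcal K]=1$, which forces $c\to0$. ∎

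### A.3 Information carried about the Gram matrix

**Lemma A.4.** *If $Q$ is a law on $\mathcal K$ with $\mathcal D=\mathrm{KL}(Q\|P_0)=O(B)$, then*
$$\|E_QW-dI\|_F^2\le(1+o(1))K\mathcal D .$$

*Proof.* Left multiplication by an orthogonal matrix preserves $P_0$ and $\mathcal K$. So we may assume $E_QW=\mathrm{diag}(w_i)$. Put $w_i=d(1+u_i)$ and $\ell_i=\frac d2(u_i-\log(1+u_i))$.

A row with mean squared norm $w_i$ has divergence at least $\ell_i$ from $\mathcal N(0,I_d)$. Divergence from a product measure is superadditive. Together with $u-\log(1+u)\ge u^2/(2+2u_+)$, this gives
$$\sum_i\ell_i\le\mathcal D,\qquad(w_i-d)^2\le4\max(d,w_i)\,\ell_i. \tag{A.8}$$
If $\gamma=\infty$, then $w_i\le(1+o(1))d$ and the proof is complete.

Let $\gamma<\infty$. Fix $g\in(0,g_c)$ and put
$$\kappa_g=\sup_{0<q<1}\frac{2(a_g+q/g)^2}{J_g-\log(1-q)} .$$
Then $\kappa_g\to\kappa(\gamma)$ as $g\uparrow g_c$. For $\gamma>0$, the ratio at $q=0$ is $2\gamma u^2/(u-\log(1+u))$ with $u=g/(1-g)$. This value increases with $g$ and exceeds $4\gamma$.

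Fix a small $\varepsilon>0$. Let $S_\pm=\{i:\pm(w_i-d)>\varepsilon n\}$, and let $S_0$ contain the other indices. By (A.8), $|S_+|+|S_-|=O(B/n)=o(n)$.

*Step 1: the rows outside $S_+$.* If $\gamma=0$, put $X'=X$. If $\gamma>0$, form $X'$ by deleting the rows in $S_-$ and dividing each row $i\in S_0$ by $\sqrt{1+u_i}$. Let $\mathcal D'$ be the divergence of the law of $X'$ from the standard Gaussian law. For $\gamma>0$, superadditivity and the change of scale give
$$\mathcal D\ge\mathcal D'+\sum_{i\notin S_+}\ell_i. \tag{A.9}$$

Let $W'=X'X'^T$. If $\varepsilon$ is small enough, $\|W'\|/n$ stays below $\lambda_g$ by a fixed margin. The spectral distribution of $W'/n$ still tends to $\nu$, uniformly on $\mathcal K$. Indeed, only $o(n)$ rows are deleted, and the rescaling changes $W/n$ by $O(\sum_{S_0}u_i^2)=o(n)$ in squared Frobenius norm. Interlacing and the Hoffman–Wielandt inequality then apply. Call spectra with these two properties admissible.

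*Step 2: the rows in $S_+$.* For $i\in S_+$ let $x_i=w_i/n$. Write $x_i-\gamma=a_{g_i}+q_i/g_i$ as follows. If $x_i-\gamma\ge a_g$, take $g_i=g$ and $q_i\in[0,1)$. Otherwise take $q_i=0$ and $g_i<g$. The numbers $\lambda_i=\lambda_{g_i}\ge\lambda_g$ are bounded. By (A.1),
$$j_i:=\frac12\int\log\frac{\lambda_i-y}{\lambda_i-x_i}\,d\nu(y)=\frac{J_{g_i}-\log(1-q_i)}2\ge\frac{(x_i-\gamma)^2}{\kappa_g}.$$

Under the standard Gaussian law, $W'_{ii}/n=o_i^T\Lambda o_i$. Here $\Lambda$ is the diagonal matrix of eigenvalues of $W'/n$, and $(o_i)$ is an independent Haar frame. Reveal the vectors $o_i$, $i\in S_+$, one at a time. Each is uniform on the unit sphere of a subspace of dimension $p_i=n-o(n)$. Let $M_i$ be the compression of $\lambda_iI-\Lambda$ to that subspace.

For $M\succ0$ and a uniform unit vector $o\in\mathbb R^p$, we have $E(o^TMo)^{-p/2}=(\det M)^{-1/2}$. Thus, for admissible $\Lambda$,
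$$E\Big[\prod_{i\in S_+}(\det M_i)^{1/2}\,(\lambda_i-W'_{ii}/n)^{-p_i/2}\ \Big|\ \Lambda\Big]=1 .$$
By the variational formula for divergence, $\mathcal D'$ is at least the $Q$-expectation of the logarithm of this product. Interlacing gives $\log\det M_i=n\int\log(\lambda_i-y)\,d\nu+o(n)$. Jensen's inequality then yields
$$\mathcal D'\ge n\sum_{i\in S_+}(j_i-o(1)).$$
The $j_i$ are bounded away from zero, so $\sum_{S_+}(w_i-d)^2\le(\kappa_g+o(1))\,n\mathcal D'$.

*Step 3.* By (A.8), the other indices contribute at most $4(d+\varepsilon n)\sum_{i\notin S_+}\ell_i$. For $\gamma>0$ use (A.9) and $\kappa_g\ge4\gamma$. For $\gamma=0$ use $\mathcal D'=\mathcal D$ and (A.8). In both cases the total is at most $(\kappa_g+4\varepsilon+o(1))\,n\mathcal D$. Let $\varepsilon\downarrow0$ and then $g\uparrow g_c$. ∎

### A.4 Upper bound on the power

The next proof combines a transport argument in the manner of Marton [17] with variance reduction by conditioning, as in [21].

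**Proposition A.5.** *Fix $\varepsilon\in(0,1)$ and let $F(a)=\Phi(\Phi^{-1}(a)+\Delta\sqrt{1+\varepsilon})$. For large $n$, every $\varphi:\{\pm1\}^n\to[0,1]$ satisfies*
$$P_0\big(X\in\mathcal K,\ \mathbb E_s[L_A\varphi]>F(\mathbb E_s\varphi)+\varepsilon\big)\le e^{-(1+\varepsilon)B}.$$

*Proof.* Suppose that along a subsequence this event $\mathcal S$ has larger probability. By (F2), couple $X\sim P_0(\cdot\mid\mathcal S)$ with $\tilde X\sim P_0$ so that $E\|X-\tilde X\|_F^2\le4B$. With probability at least $1/2$, we have $\tilde X\in\mathcal K$ and $\|X-\tilde X\|_F^2\le16B$. Condition on this event. By (A.2), the difference $D=A-\tilde A$ satisfies $\|D\|_F\le C_1$ for a constant $C_1$.

*Step 1: reduce the covariance of $D$.* Fix $\tau>0$. Suppose $\xi=\langle D-ED,u\rangle$ has variance above $\tau$ for some $u$ with $\|u\|_F=1$. Since $|\xi|\le2C_1$, we have $E|\xi|\ge\tau/(2C_1)$. Each of the events $\{\xi>0\}$ and $\{\xi\le0\}$ has probability at least $\tau/(8C_1^2)$. Conditioning on a suitable one of them lowers $\mathrm{tr}\,\mathrm{Cov}(D)$ by at least $\tau^2/(4C_1^2)$.

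This can be repeated at most $4C_1^4/\tau^2$ times. We obtain an event of probability at least $p=p(\tau,C_1)>0$, given which $\|\mathrm{Cov}(D)\|\le\tau$. Write $E_*$ for expectation given this event, and put $U=E_*D$.

*Step 2: bound $U$.* Under $E_*$, both $X$ and $\tilde X$ lie in $\mathcal K$. Their densities with respect to $P_0$ are at most $e^{(1+\varepsilon)B}/p$ and $1/p$. Lemma A.4 gives
$$\|E_*A\|_F^2\le2(1+\varepsilon)\Delta^2+o(1),\qquad\|E_*\tilde A\|_F=o(1).$$
So $U$ is small, and $[U,U]\le(1+\varepsilon)\Delta^2+o(1)$ by (A.3).

*Step 3: the mixture $E_*L_A$ is close to $L_U$.* Let primes denote an independent copy. Then
$$\mathbb E_s(E_*L_A-L_U)^2=E_*e^{\Gamma(A,A')}-2E_*e^{\Gamma(A,U)}+e^{\Gamma(U,U)} .$$
Apply (A.7) to each exponent. Every term other than the bracket has an argument $\tilde A$ or $\tilde A'$. That argument is independent of the other one and comes from a law with density at most $1/p$. Lemma A.3 removes these terms, leaving
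$$E_*e^{[D,D']}-2E_*e^{[D,U]}+e^{[U,U]}+o(1).$$
The variables $[D,D']$ and $[D,U]$ are bounded by $C_1^2$. They have mean $[U,U]$ and variance at most $2\tau C_1^2$. For small $\tau$ and large $n$, the expression is therefore at most $\varepsilon^2/4$.

*Step 4: Neyman–Pearson.* Pass to a subsequence along which $[U,U]\to v$ and $\mathbb E_s\varphi$ converges. By (A.6), $\log\mathbb E_sL_U^z\to(z^2-z)v/2$ for every real $z$. So $\log L_U$ tends in law to $\mathcal N(-v/2,v)$, and $L_U$ is uniformly integrable. The Neyman–Pearson lemma gives $\mathbb E_s[L_U\varphi]\le F(\mathbb E_s\varphi)+o(1)$. By Step 3,
$$E_*\mathbb E_s[L_A\varphi]\le F(\mathbb E_s\varphi)+\varepsilon/2+o(1).$$
This contradicts $X\in\mathcal S$. ∎

**Proof of Theorem 3.2, upper bound.** Fix $\omega$. Apply Proposition A.5 to the at most $e^B$ functions $\phi_{a,\omega}$, one for each graph $a$. Outside an event of probability $e^{-\varepsilon B}+P_0(\mathcal K^c)$,
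$$\mathbb E_s[L_A\phi_{G,\omega}]\le F(\mathbb E_s\phi_{G,\omega})+\varepsilon .$$
The function $F$ is concave and increasing. Lemma A.1 and Jensen's inequality give $\bar E\phi\le F(\alpha)+\varepsilon+o(1)$. Let $\varepsilon\downarrow0$. ∎

### A.5 Power of quadratic tests

**Proposition A.6.** *If $\|V\|\to0$ in $P_0$-probability, the quadratic test satisfies*
$$\bar E\phi=E_0\,\Phi\big(\theta\langle W,V\rangle/\sqrt2-z_\alpha\big)+o(1).$$
*If the law of $V$ given $Y$ depends only on $\bar W$, this is the power at every $\mu$ and every $\delta$ with $\|\delta\|=\rho$.*

*Proof.* Choose $t_n$ so that $P_0(\|V\|>t_n)\to0$. Under $P_0$, the law of $V$ is invariant under relabelling. Averaging over relabellings gives
$$E_0\|V-V^\circ\|_F^2\le\frac{2b}{n-1},\qquad E_0\|(I-P)V\|_F^2\le\frac1b+E_0\|V\|^2 .$$
By (A.3), $[V,V]\to1/2$ in probability. The form $(\frac12+C/b)\langle\cdot,\cdot\rangle-[\cdot,\cdot]$ is positive semidefinite, and its value at $(V,V)$ tends to zero. By Cauchy–Schwarz, uniformly in $U$,
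$$[U,V]=\tfrac12\langle U,V\rangle+o_P(\|U\|_F). \tag{A.10}$$

By relabelling, $E_0\mathbb E_s(s^TVs)^2$ is unchanged if $s$ is uniform on all balanced vectors. For that law the mean of $s^TVs$ is $-\mathbf 1^TV\mathbf 1/(n-1)=O(\|V\|)$. Its variance is at most $2+o(1)$, by (A.3) with a single block. Hence
$$E_0\big[(\mathbb E_s\,s^TVs)^2+4[V,V]\big]\le2+o(1),$$
and so $\mathbb E_s\,s^TVs=o_P(1)$. Now (A.6) gives $\psi(\sqrt2zV)=z^2/2+o_P(1)$ for each real $z$.

This argument applies also to a uniformly relabelled deterministic sequence with $\|V\|\to0$. The permutation law of such a sequence therefore tends to $\mathcal N(0,1)$, and $c_\alpha(V)\to z_\alpha$ in probability.

Given $(G,\omega)$, use (F2) to couple $X$ with $\tilde X\sim P_0$. Then $\tilde X$ is independent of $V$. Also $E\|X-\tilde X\|_F^2\le2B$, because the entropy of $G$ is at most $B$. Thus $\|A-\tilde A\|_F=O_P(1)$. The variable $\langle\tilde A,V\rangle$ is centred with variance at most $2d\theta^2\to0$. By (A.7), Lemma A.3 and (A.10),
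$$\log\mathbb E_s\big[L_A\,e^{z\,s^TVs/\sqrt2}\big]=\psi(\sqrt2zV)+\Gamma(A,\sqrt2zV)=\frac{z^2}2+\frac{z\langle A,V\rangle}{\sqrt2}+o_P(1).$$
Here $\langle A,V\rangle=\theta\langle W,V\rangle+o_P(1)=O_P(1)$. Convergence of moment generating functions and Lemma A.1 prove the formula. The last assertion holds because the law of $\bar W$ depends on $(\mu,\delta)$ only through $\|\delta\|$. ∎

### A.6 Proof of Theorem 3.3

We work under $P_0$ and put $u_0=\sqrt{2d\log(n^2/m)}$. Condition 3.1 gives $d\gg\log n$, so $u_0=o(d)$.

(a) We have $E_0e^{zW_{12}}=(1-z^2)^{-d/2}$. For $u=(1+\varepsilon)u_0$, the Chernoff bound with $z=u/d$ gives
$$E_0[W_{12}^2;\ |W_{12}|>u]=o(u^2m/n^2).$$
Hence, simultaneously for all graphs with at most $m$ edges,
$$\sum_{ij\in G}W_{ij}^2\le(1+o_P(1))\,mu_0^2. \tag{A.11}$$
By Cauchy–Schwarz, $\langle W,V\rangle^2\le(1+o_P(1))\,4dB$. Proposition A.6 proves (a).

(b) We first exhibit a graph with $m$ edges and weight $\sum W_{ij}\ge(1-o_P(1))mu_0$. Join each vertex of the second half to its $\lfloor2m/n\rfloor$ or $\lceil2m/n\rceil$ best partners in the first half. For a tree, join each $i\ge2$ to its best partner $j<i$. Given $X_i$, the variables $W_{ij}/\|X_i\|$ are i.i.d. standard normal. When $N/r\to\infty$, the mean of the $r$ largest among $N$ such variables, divided by $\sqrt{2\log(N/r)}$, tends to 1 in $L^1$. This gives the required weight.

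The inner-product graph and tree maximize $\langle H(W-dI)H,V\rangle$ in their classes, since the off-diagonal entries of $H$ are constant. Moreover,
$$\|H(W-dI)H-(W-dI)\|_F\le2\|(W-dI)\mathbf 1\|/\sqrt n=O_P(\sqrt{nd})=o_P(\sqrt{dB}).$$
So both satisfy $\langle W,V\rangle=(1+o_P(1))\sqrt{4dB}$.

It remains to prove regularity. The last identity and (A.11) give $\sum_{ij\in G}(W_{ij}-u_0)^2=o_P(mu_0^2)$. Thus all but $o_P(m)$ edges lie in the threshold graph $\{W_{ij}\ge0.9u_0\}$. Since $\max_i\|X_i\|^2=(1+o_P(1))d$, a binomial tail bound shows that this graph has maximal degree
$$O_P\big(n(m/n^2)^{0.8}+\log n\big)=o_P(\sqrt m).$$
The remaining edges have an adjacency matrix of Frobenius norm $o_P(\sqrt m)$. Hence $\|V\|\to0$, and Proposition A.6 applies. ∎

For $\gamma=\infty$ we have $\mathcal E=1$, so this also completes the proof of Theorem 3.2 in that case.

### A.7 Attaining the envelope when $\gamma<\infty$

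We give each vertex a short symbol that names a vector in $\mathbb R^k$, and we write the symbols into the graph.

**Lemma A.7.** *Fix $\varepsilon\in(0,1)$ and an alphabet of size $N\le e^{(1-\varepsilon)B/n}$. For large $n$ there are $n'=n-o(n)$ and an equivariant decoder with the following property. Every assignment of symbols to $n'$ of the vertices is decoded from some graph with at most $m$ edges. For $m=n-1$ this graph can be taken to be a spanning tree.*

*Proof.* An assignment is determined by its multiset of symbols and an ordering of its vertices by symbol. There are at most $\binom{N+n}n$ multisets.

Call a tree asymmetric if it has no nontrivial automorphism. There are exponentially many isomorphism classes of such trees: attach single leaves to a path, at distance at least two from its ends, in a non-palindromic pattern.

Suppose $B\le(1+\varepsilon)n\log n$, which includes $m=n-1$. Then $N\le n^{1-\varepsilon^2}$, and there are $e^{o(n)}$ multisets. Take $n'=n$. Give each multiset its own asymmetric tree with a fixed vertex order, and lay this tree on the sorted vertices.

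Otherwise $m\ge(1+\varepsilon/2)n$. Let $L=\lceil n/\log(n^2/m)\rceil$ and $n'=n-L-3$. Among the unassigned vertices, join one root to two pendant leaves and to $L$ hubs. Put fixed asymmetric trees on the hubs and on the $n'$ sorted vertices. This uses $n+L-3$ edges. Add any $m-n-L$ edges between hubs and sorted vertices.

The root is the only vertex with two neighbours of degree one. So the decoder recovers the hubs, both orders and the added edges. The logarithm of the number of choices for the added edges is at least
$$(m-n-L)\log(Ln'/m)\ge B-n\log n-o(B).$$
This exceeds $2n+\big((1-\varepsilon)B-n\log n\big)_+\ge\log\binom{N+n}n$. ∎

**Parameters.** Fix $g\in(0,g_c)$, $q\in(0,1)$ and a small $\varepsilon>0$. Put
$$j=\tfrac12\big(J_g-\log(1-q)\big),\qquad k=\Big\lfloor\frac{(1-\varepsilon)B}{n(j+2\varepsilon)}\Big\rfloor,\qquad v(y)=\frac{1-q}{g(\lambda_g-y)} .$$
Then $k\to\infty$ and $k=o(\min(n,d))$. By (A.1),
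$$\int v\,d\nu=1-q,\qquad\int(y-\gamma)\,v\,d\nu=(1-q)a_g,\qquad-\int\log v\,d\nu=2j. \tag{A.12}$$

For an integer $R$ and $0\le r<R$, define functions of $y\in[0,(\lambda_++\lambda_g)/2]$ by
$$h_r=\frac{v-1}{1+(v-1)r/R},\qquad v_0=0,\qquad v_{r+1}=(1+h_r/R)^2v_r+1/R .$$
This discretizes the Föllmer process [10] that ends in $\mathcal N(0,v)$. The limiting variance equation is $f'(t)=1+2(v-1)f(t)/(1+(v-1)t)$, with solution $f(t)=t+(v-1)t^2$. Hence, uniformly in $y$ as $R\to\infty$,
$$v_R\to v,\qquad\frac1R\sum_rh_r^2v_r\to v-1-\log v .$$
By (A.12) we may fix $R$ so large that
$$\frac12\Big(q+\frac1R\sum_r\int h_r^2v_r\,d\nu\Big)<j+\varepsilon,\qquad\sigma_R:=q+\int v_R\,d\nu<2. \tag{A.13}$$

**Sampling by index.** We use the Poisson representation of Li and El Gamal [16]. Its use along a diffusion appears in [27]. A codebook consists of i.i.d. vectors $c_l\sim\mathcal N(0,I_k)$ and the arrival times $\tau_l$ of a unit Poisson process.

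Given $x\in\mathbb R^k$, let $\iota$ minimize $\tau_l\exp(\|x\|^2/2-\langle x,c_l\rangle)$. By the mapping theorem, $c_\iota=x+\xi$ with $\xi\sim\mathcal N(0,I_k)$, and the minimum is standard exponential. Since $\sup_l l/\tau_l<\infty$ almost surely,
$$\log\iota\le\|x\|^2/2+\langle x,\xi\rangle+O_P(1)\quad\text{uniformly in }x. \tag{A.14}$$
The seed contains $k^2$ independent codebooks for each round $r$.

**The rule.** If $\|\bar W\|/n>(\lambda_++\lambda_g)/2$, make all symbols blank. This event has vanishing probability. Otherwise proceed as follows.

1. Let the columns of $Z_0\in\mathbb R^{n\times k}$ be the $k$ leading unit eigenvectors of $\bar W$, with random signs, multiplied by $\sqrt{qn}$. Set $N_0=0$.
2. For $r=0,\dots,R-1$, put $M_r=\big(Z_0+h_r(\bar W/n)N_r\big)/\sqrt R$. Each vertex $i$ picks one of the $k^2$ codebooks, uniformly and independently. It samples from that codebook with $x$ equal to row $i$ of $M_r$. Write the matrix of sampled codewords as $M_r+\Xi_r$, and set
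$$N_{r+1}=N_r+h_r(\bar W/n)N_r/R+\Xi_r/\sqrt R .$$
3. Put $Z=\sum_r(M_r+\Xi_r)/\sqrt R=Z_0+N_R$. The symbol of vertex $i$ lists its $R$ codebooks and indices. It determines the row $Z_i$.
4. Make the symbol blank if $\sum_r\log\iota_r>k(j+\varepsilon)$ or $\|Z_i\|^2>2k$. Discard the symbols of $n-n'$ random vertices, and encode the rest by Lemma A.7.

At most $x(1+\log x)^{R-1}$ tuples of $R$ positive integers have product at most $x$. So the alphabet has at most $e^{k(j+2\varepsilon)}$ symbols for large $n$, as Lemma A.7 requires.

The test decodes $\hat Z$, which is $Z$ with blank and discarded rows set to zero. It takes $V$ to be the normalized off-diagonal part of $\hat Z\hat Z^T$, or of $\mathbf 1\mathbf 1^T$ if the former vanishes. The law of $V$ given $Y$ depends only on $\bar W$.

**Analysis under $P_0$.**

*Step 1: martingale noise.* The rows $\xi_a$ of the matrices $\Xi_r$, indexed by $a=(r,i)$, are dependent because the codebooks are shared. Given the data and the earlier rounds, the $k^2$ codebooks offer vertex $i$ independent standard Gaussian noise vectors. Let $\bar\xi_a$ and $\hat\Sigma_a$ be their empirical mean and covariance, and put
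$$\zeta_a=\hat\Sigma_a^{-1/2}(\xi_a-\bar\xi_a).$$
The choice of codebook is uniform. So, given the data and $Z_0$, the $\zeta_a$ are martingale differences in lexicographic order, with conditional covariance exactly $I_k$. Moreover,
$$E\|\xi_a-\zeta_a\|^2\le E\|\hat\Sigma_a-I\|_F^2+E\|\bar\xi_a\|^2=O(1).$$
The variable $\|\zeta_a\|^2/(k^2-1)$ has the law $\mathrm{Beta}(k/2,(k^2-1-k)/2)$. Hence $\|\zeta_a\|^2$ has mean $k$ and variance $O(k)$.

The recursion is linear in the noise. Replacing each $\xi_a$ by $\zeta_a$ therefore changes $Z$ and $\sqrt RM_r$ by $O_P(\sqrt n)$ in Frobenius norm. It brings each of them to the form
$$\tilde Z=Z_0+\sum_af_a\zeta_a^T,\qquad\sum_af_af_a^T=\mathsf F:=F(\bar W/n).$$
The vectors $f_a$ depend only on $\bar W$. The function $F$ is $v_R$ for $Z$, and $h_r^2v_r$ for $\sqrt RM_r$.

*Step 2: row norms.* Expand $\|\tilde Z_i\|^2$ along the martingale. The cross terms have second moment $O(k+\|Z_{0,i}\|^2)$. The squared terms equal $k\mathsf F_{ii}$ up to $O(\sqrt k)$ in $L^1$. The law of $\bar W$ is invariant under rotations that fix $\mathbf 1$. So $\|Z_{0,i}\|^2/k\to q$ and $\mathsf F_{ii}\to\int F\,d\nu$ in $L^1$. Therefore
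$$\frac1n\sum_i\Big|\frac{\|\tilde Z_i\|^2}k-q-\int F\,d\nu\Big|=o_P(1),$$
and the same holds before the replacement. By (A.13) and (A.14), only $o_P(n)$ symbols are blank. From now on $\tilde Z$ denotes the replacement of $Z$. The display also gives
$$\|\hat Z-\tilde Z\|_F^2=o_P(nk). \tag{A.15}$$

*Step 3: quadratic forms.* Let $S=I$ or $S=\bar W/n-\gamma I$. Let $\tilde Z_{<a}$ be the partial sum before $a$. Then
$$\tilde Z^TS\tilde Z-Z_0^TSZ_0-\mathrm{tr}(S\mathsf F)I_k=\sum_a(f_a^TSf_a)(\zeta_a\zeta_a^T-I_k)+\sum_a\big(\tilde Z_{<a}^TSf_a\zeta_a^T+\zeta_af_a^TS\tilde Z_{<a}\big).$$
Both sums are martingales. The first has mean squared Frobenius norm $O(nk^2)$. So does the second, because
$$\sum_aE\|\tilde Z_{<a}^TSf_a\|^2\le C\|Z_0\|_F^2+k\,\mathrm{tr}(S\mathsf FS\mathsf F)=O(nk).$$
Since $k=o(n)$, fact (F1) now gives
$$\|\tilde Z^T\tilde Z-n\sigma_RI_k\|_F=o_P(n\sqrt k),\qquad\langle\bar W-dI,\tilde Z\tilde Z^T\rangle=n^2k\,(w_R+o_P(1)),$$
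where $w_R=q(\lambda_+-\gamma)+\int(y-\gamma)\,v_R\,d\nu$.

*Step 4: passage to $V$.* Setting rows to zero increases no Schatten norm. So the operator norm and the Schatten 4-norm of $\hat Z$ exceed those of $\tilde Z$ by at most $O_P(\sqrt n)$. Combine this with (A.15) and the inequality $\|\hat Z\hat Z^T\|_F\ge\|\hat Z\|_F^2/\sqrt k$. We obtain
$$\|\hat Z\hat Z^T\|_F=(\sigma_R+o_P(1))\,n\sqrt k,\qquad\|\hat Z\hat Z^T\|=o_P(n\sqrt k).$$
The diagonal of $\hat Z\hat Z^T$ has Frobenius norm at most $2k\sqrt n=o(n\sqrt k)$. Both $W-\bar W$ and the diagonal of $W-dI$ have Frobenius norm $O_P(n)$. Using (A.15) again,
$$\|V\|=o_P(1),\qquad\langle W,V\rangle=(w_R/\sigma_R+o_P(1))\,n\sqrt k .$$

**Proof of Theorem 3.2, lower bound.** By Proposition A.6, the power at every alternative tends to $\Phi(\Delta'-z_\alpha)$, where
$$\Delta'=\Delta\,\frac{w_R}{\sigma_R}\sqrt{\frac{1-\varepsilon}{\kappa(\gamma)(j+2\varepsilon)}} .$$
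Let $R\to\infty$, then $\varepsilon\downarrow0$, then $g\uparrow g_c$. By (A.12),
$$\sigma_R\to1,\qquad w_R\to\sqrt\gamma+q(1+\sqrt\gamma),\qquad2j\to\sqrt\gamma-\gamma\log(1+1/\sqrt\gamma)-\log(1-q).$$
The supremum of the limiting $\Delta'$ over $q$ equals $\Delta$. ∎

### A.8 Proof of Corollary 3.4

We use the covering argument of Goemans and Vondrák [13]. For a graph and a pair $\{i,j\}$, retain every other vertex independently with probability $1/2$. Call the pair *safe* if $i$ and $j$ are then disconnected with probability at most $n^{-3}$. Scan all pairs by increasing distance, and add a pair to $G$ when it is not yet safe.

We bound $|G|$. Let $N=\lceil3\log n\rceil$ and $p=1/(2N)$. A half-sample can be coupled to contain $N$ independent $p$-samples. So the endpoints of an added pair are disconnected in a $p$-sample with probability at least $n^{-3/N}\ge1/e$. Each edge of $G$ therefore lies in the minimum spanning forest of $G$ restricted to a $p$-sample with probability at least $p^2/e$. This forest has at most $pn$ edges on average. Hence $|G|\le2eNn$.

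Mark each edge by its rank and its recorded length. The marked graph is equivariant and takes at most $e^B$ values, with $B=Cn\log^2n$.

Let $\mathcal A$ be the following event. Every pair within one half of the window is connected inside that half by the edges present when the pair first became safe. This event is determined by the marked graph on the time stamps. A uniform sign vector is balanced with probability at least $1/\sqrt{2n}$, so $P_0(\mathcal A^c)\le n^{-1/2}$.

On $\mathcal A$, the cycle property shows that $G$ contains all three MSTs, and they can be computed from it. Modify the given test so that it also rejects on $\mathcal A^c$. The new test is a function of the marked graph, has level $\alpha+o(1)$, and is at least as powerful. Along any subsequence on which $d/n$ converges in $[0,\infty]$, the hypothesis on $\rho$ gives (3.1) with $\Delta=0$. Section A.4 then bounds its minimal power by $\alpha+o(1)$. ∎
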